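\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{Feedback loops of minimum cross-entropy distributions on Wasserstein balls.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimum cross-entropy distribution on a Wasserstein ball when it is used to collect its own training data, as in predictive policing. For a fixed radius it approaches allocations which maximize detection under an individual fairness constraint. For radii $N^{-a}$ in dimension $n\geq 2$ there is a phase transition at $a=1/n$. For smaller $a$ the allocation concentrates on the true maximum of the crime rate, and we find its exponent of decay at every other point. For larger $a$ it can remain trapped near the initial data forever.
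\end{abstract}

\maketitle

\section{Introduction}

The minimum cross-entropy principle selects, among the distributions compatible with the data, the one closest to a prior $p$. Vargas and Velasco~\cite{VV} apply it to the Wasserstein ball around an empirical measure $\mu$ and show how to compute
\[q^*(\mu,\delta):={\rm argmin}\{H(q,p):\W(q,\mu)\leq\delta\}.\]
Here $H(q,p)=\int q\log(q/p)\,dx$ and $\W$ is the $1$-Wasserstein distance. They propose $q^*$ as a way of mitigating bias in predictive policing: $\mu$ consists of police records, $p$ comes from demographic data and $\delta$ is chosen by a committee.

In this article we ask what happens once this proposal is deployed. Patrols allocated according to $q^*$ produce new records, which change $q^*$. Without any correction such loops reinforce themselves~\cite{LI}, and in the two-region urn model of Ensign et al.~\cite{Ensign} the region with the higher crime rate ends up with all the patrols. Two questions arise:
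\begin{enumerate}
\item If the radius is fixed, what does the corrected loop converge to?
\item If the radius shrinks with the sample size, as consistency requires, does the loop escape from the initial records, and how unequal does the allocation become?
\end{enumerate}

To state the answers we need some terminology. Let $K\subseteq\RR^n$, $n\geq2$, be a compact convex set with nonempty interior and the Euclidean metric, and let $p$ be a continuous, strictly positive density on $K$. A patrol at $x$ records an incident with probability proportional to $\rho(x)$, where $\rho$ is Lipschitz, strictly positive and nonconstant, with $\max\rho=1$. Start from arbitrary records $X_1,\dots,X_{N_0}\in K$ and fix radii $\delta_N>0$. For $N\geq N_0$ let $\mu_N$ be the empirical measure of $X_1,\dots,X_N$, let
\[q_N:=q^*(\mu_N,\delta_N),\qquad Z_N:=\int_K\rho\, q_N\,dx,\qquad \pi_N:=\rho\, q_N/Z_N,\]
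and draw $X_{N+1}$ from $\pi_N$, conditionally on the past. We call $Z_N$ the \emph{detection rate}.

For $v\geq0$ let $\F_v$ be the set of probability densities $q$ on $K$ with
\[\frac{q(x)}{p(x)}\leq e^{v|x-y|}\,\frac{q(y)}{p(y)}\quad\text{for all }x,y\in K.\]
Nearby individuals are then policed at similar rates. This is the multiplicative Lipschitz condition used by Dwork et al.~\cite{Dwork} to define individual fairness. Let $v_N:=\Lip(\log(q_N/p))$ be the least $v$ with $q_N\in\F_v$, and define
\[\Z(v):=\max_{q\in\F_v}\int_K\rho\, q\,dx,\qquad \Phi_\delta(v):=\log\Z(v)-\delta v.\]
If the level sets of $\rho$ have measure zero, the maximum is attained at a unique \emph{optimal fair allocation} $\bar q_v$ and $\Z$ is continuously differentiable (Lemma~\ref{lem: frontier}). Let $\Sigma_\delta:=\{v\geq 0:\Phi_\delta'(v)\leq0,\ v\Phi_\delta'(v)=0\}$ be the set of stationary points of $\Phi_\delta$. Our first result shows that the loop finds an optimal fair allocation, although it is given neither $\rho$ nor a fairness constraint.

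\begin{theorem}\label{thm: fixed}
Assume that $\delta_N=\delta$ is constant and that the level sets of $\rho$ have measure zero. The following statements hold:
\begin{enumerate}
\item Almost surely $q_N/\bar q_{v_N}\to1$ uniformly on $K$, and the limit points of $v_N$ form a compact interval contained in $\Sigma_\delta$.
\item For all but countably many $\delta$, almost surely $q_N\to\bar q_v$ uniformly for some random $v\in\Sigma_\delta$.
\item Let $v_0\in\Sigma_\delta$ and $\eta>0$. With positive probability $v_N$ eventually stays in the component of $\{\Phi_\delta\geq\Phi_\delta(v_0)-\eta\}$ containing $v_0$. In particular, if $v_0$ is a local maximizer of $\Phi_\delta$ isolated in $\Sigma_\delta$, then $q_N\to\bar q_{v_0}$ with positive probability.
\end{enumerate}
\end{theorem}

The limit can be random even when $\rho$ has a single peak (Example~\ref{ex: bistable}).

Our main result concerns shrinking radii. For $a>0$ and $L>0$ define
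\[L(a):=\Lip\big(\max(\rho,1-a)\big),\qquad \beta_L(x):=\max_{y\in K}\{\rho(y)-L|x-y|\}.\]
The function $L(a)$ is positive and nondecreasing. We write $L(a+)$ for its right limit.

\begin{theorem}\label{thm: main}
Assume that $\delta_N\to0$ and that $\delta_N\geq N^{-1/n}(\log N)^4$ for large $N$. For any initial records the following statements hold almost surely:
\begin{enumerate}
\item The detection rate tends to its maximum in logarithmic mean, that is, $\sum_{k=N_0}^{N}(1-Z_k)/k=o(\log N)$.
\item If $\delta_N=N^{-a+o(1)}$ with $0<a\leq1/n$ then
\[L(a)-o(1)\leq \frac{v_N}{\log N}\leq L(a+)+o(1)\]
and, uniformly in $x\in K$,
\[N^{\beta_{L(a+)}(x)-1-o(1)}\leq q_N(x)\leq N^{\beta_{L(a)}(x)-1+o(1)}.\]
\end{enumerate}
\end{theorem}

The bounds in part $(2)$ match whenever $L(a+)=L(a)$, and hence for all but countably many $a$. The resulting exponents depend neither on the initial records nor on the prior. Since $\beta_L(x)=1$ only where $\rho(x)=1$, the patrols concentrate on the global maximizers of $\rho$. For slightly smaller radii this fails.

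\begin{theorem}\label{thm: trap}
Assume that $\delta_N\leq N^{-1/n}(\log N)^{-2}$ for large $N$. There is a constant $C$ such that, for every sufficiently large $M$ and any values of $X_1,\dots,X_M$, with conditional probability at least $1-1/M$ all later records lie within distance $C/\log M$ of $\{X_1,\dots,X_M\}$. In particular, for every $r>0$, with positive probability no record is ever made farther than $r$ from the initial ones.
\end{theorem}

The critical exponent is therefore that of the confidence radius $\kappa N^{-1/n}/\epsilon$ of~\cite[Section 2]{VV}, where $\epsilon$ is the error probability. Theorem~\ref{thm: main} covers that radius when $\epsilon=\kappa(\log N)^{-4}$. A fixed $\epsilon$ falls in the logarithmic window between Theorems~\ref{thm: main} and~\ref{thm: trap}, which we do not resolve.

Section~\ref{sec: prelim} discusses earlier work and collects the tools we need. Section~\ref{sec: fixed} treats fixed radii and Section~\ref{sec: shrinking} shrinking ones. In Section~\ref{sec: examples} we give examples and a rule for choosing the radius which makes the limit deterministic.

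\section{Preliminaries on cross-entropy and reinforced sampling}\label{sec: prelim}

Two lines of work are closest to ours. The first concerns urns. The model of~\cite{Ensign} with discovered incidents only is, formally, our process with $\delta_N=0$ and two occupied sites. Mailler and Villemonais~\cite{MV} prove almost sure convergence for weighted urns on general spaces, with replacement kernels whose law does not depend on the contents of the urn. Christensen et al.~\cite{CSRS} prove almost sure weak convergence for resampling from a kernel density estimate with shrinking bandwidth, without a weight $\rho$. In our process the smoothing is determined by a transport problem involving all the records. Its scale $1/v_N$ is unknown, and the main difficulty is to control it.

The second line concerns retraining on data weighted by a reward. This is a form of the EM algorithm~\cite{DH}, and with exact updates over all densities it converges to the maximal reward~\cite{Strupl}. See~\cite{Ferbach} for an analogue for generative models. These results have no sampling noise, which is what causes the transition at $a=1/n$. The idea of describing a population under selection by its logarithmic profile comes from evolutionary models such as~\cite{DJMP,DM}.

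Throughout, $\mu(\psi):=\int\psi\,d\mu$, densities are identified with distributions, $D:={\rm diam}(K)$ and $\rho_0:=\min\rho$. The letters $c,C$ denote positive constants depending only on $K,p,\rho$ and the sequence of radii. We use the Kantorovich--Rubinstein formula $\W(\mu,\nu)=\max\{\mu(\psi)-\nu(\psi):\Lip\psi\leq1\}$.

By convexity, a ball of radius $r\leq1$ centered in $K$ meets $K$ in volume at least $cr^n$. It follows that
\begin{equation}\label{eq: sup}
-vD\leq g\leq n\log(1+v)+C\quad\text{whenever }pe^g\in\F_v.
\end{equation}
Convexity also gives $\Lip g=\|\nabla g\|_\infty$ for Lipschitz $g$. Moreover
\begin{equation}\label{eq: mix}
\nabla\log(e^{g_1}+e^{g_2})=(1-\theta)\nabla g_1+\theta\nabla g_2,\qquad\theta=\frac{e^{g_2}}{e^{g_1}+e^{g_2}}.
\end{equation}
In particular $\F_v$ is convex, and it is compact for uniform convergence.

Our first Lemma extends the formula for $q^*$ in~\cite{VV} to arbitrary centers. The duality behind it is known (see~\cite{DPS,DuM}), and we prove the form we need.

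\begin{lemma}\label{lem: dual}
For a probability measure $\mu$ on $K$ and $\delta>0$ the following statements hold:
\begin{enumerate}
\item The minimizer $q=q^*(\mu,\delta)$ exists, is unique and equals $pe^f$ with $f$ Lipschitz. Writing $v=\Lip f$, it is the only density of this form with
\begin{equation}\label{eq: kkt}
\W(q,\mu)\leq\delta\quad\text{and}\quad\mu(f)-q(f)=v\delta.
\end{equation}
Moreover $I(\mu):=H(q,p)=\max\{\mu(g)-\delta\Lip g:p(e^g)=1\}$, and $f$ is the only maximizer.
\item We have $v\delta\leq n\log(1+v)+C$. For fixed $\delta$, both $f\in C(K)$ and $v$ are weakly continuous functions of $\mu$.
\item If $v>0$ then $\W(q,\mu)=\delta$. Any optimal coupling $(X,Y)$ of $q$ and $\mu$ satisfies $f(Y)-f(X)=v|X-Y|$ almost surely.
\item If $q'\in\F_v$ then $\mu(q'/q)\leq1$. For every Lipschitz $\chi\geq0$,
\[\mu(\chi e^{-f})\leq p(\chi)+\Lip(\chi)\min(1/v,\delta e^{vD}).\]
\end{enumerate}
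\end{lemma}

\begin{proof}
$(1)$ Let $J(g):=\mu(g)-\log p(e^g)-\delta\Lip g$, which is unchanged by adding constants to $g$. By~\eqref{eq: sup}, $J(g)\to-\infty$ as $\Lip g\to\infty$. By the Arzel\`a--Ascoli Theorem $J$ has a maximizer $f$ with $p(e^f)=1$. Let $q=pe^f$. Comparing $f$ with $f+s\psi$ as $s\downarrow0$ gives $\mu(\psi)-q(\psi)\leq\delta\Lip\psi$, and differentiating $J(sf)$ at $s=1$ gives $\mu(f)-q(f)=v\delta$. Thus~\eqref{eq: kkt} holds.

Whenever~\eqref{eq: kkt} holds we have $J(f)=H(q,p)$. If $\W(q',\mu)\leq\delta$ and $p(e^g)=1$ then
\[H(q',p)=H(q',pe^g)+q'(g)\geq H(q',pe^g)+J(g).\]
Taking $g=f$ shows that $q$ is the unique minimizer. Taking $q'=q$ shows that $f$ is the unique normalized maximizer.

$(2)$ Since $q(f)\geq0$ we have $v\delta\leq\max f$, and~\eqref{eq: sup} applies. If $\mu_k\to\mu$, the corresponding functions $f_k$ therefore lie in a compact set. Each of their limit points maximizes $J$, so $f_k\to f$. The continuity of $v$ follows from~\eqref{eq: kkt}.

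$(3)$ We have $v\delta=\EE[f(Y)-f(X)]\leq v\,\EE|X-Y|\leq v\delta$, so both inequalities are equalities.

$(4)$ By part $(3)$, $\mu(\chi e^{-f})=\EE[\chi(Y)e^{-v|X-Y|}e^{-f(X)}]$. If $\chi=q'/p$ this is at most $\EE[\chi(X)e^{-f(X)}]=1$. In general use $\chi(Y)\leq\chi(X)+\Lip(\chi)|X-Y|$. The expectation of $|X-Y|e^{-v|X-Y|}e^{-f(X)}$ is at most $\EE[e^{-f(X)}]/v=1/v$, and also at most $\delta e^{vD}$.
\end{proof}

Next we separate the sampling noise from the drift. From now on $t:=\log N$. Define
\[\nu_N:=\frac1N\Big(N_0\nu_{N_0}+\sum_{k=N_0}^{N-1}\pi_k\Big),\qquad \xi_N(\psi):=\sum_{k=N_0}^{N-1}\big(\psi(X_{k+1})-\pi_k(\psi)\big),\]
where $\nu_{N_0}:=p$ unless we say otherwise. Then $N(\mu_N-\nu_N)=N_0(\mu_{N_0}-\nu_{N_0})+\xi_N$.

The set $K$ is a bi-Lipschitz image of a cube. The images of the dyadic subcubes give nested partitions $\mathcal P_j$ of $K$ into $2^{jn}$ \emph{cells} of diameter at most $C2^{-j}$ and volume at least $c2^{-jn}$. Let $\varepsilon_N:=N^{-1/n}t^2$.

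\begin{lemma}\label{lem: noise}
If $N\geq\max(N_0,C)$ then, with probability at least $1-N^{-2}$,
\[|\xi_N(Q)|\leq C\big(\sqrt{N\nu_N(Q)t}+t\big)\quad\text{and}\quad|\xi_N(\psi)|\leq\tfrac12N\varepsilon_N\Lip\psi\]
for all cells $Q\in\mathcal P_j$ with $2^j\leq N$ and all Lipschitz $\psi$.
\end{lemma}

\begin{proof}
Consider a martingale started at $0$ with increments bounded by $1$. Freedman's inequality~\cite{Freedman} bounds by $2\exp(-s^2/(2w+2s))$ the probability that its absolute value is at least $s$ while its predictable quadratic variation is at most $w$. For $\xi_N(Q)$ this variation is at most $N\nu_N(Q)$. A union bound over $w=1,\dots,N$ and over the at most $2N^n$ cells proves the first claim.

For the second, let $\Lip\psi\leq1$ and choose $J$ with $2^{Jn}$ of order $N/t$. Approximate $\psi$ successively by functions constant on the cells of $\mathcal P_0,\dots,\mathcal P_J$. Using $\xi_N(K)=0$, the first claim and the Cauchy--Schwarz inequality we obtain
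\[|\xi_N(\psi)|\leq CN2^{-J}+C\sum_{j=1}^J2^{-j}\big(\sqrt{2^{jn}Nt}+2^{jn}t\big)\leq CJN2^{-J}\leq CN^{1-1/n}t^{3/2}.\qedhere\]
\end{proof}

By the Borel--Cantelli Lemma, almost surely, for all large $N$ and all cells as above,
\begin{equation}\label{eq: noise}
\W(\mu_N,\nu_N)\leq\varepsilon_N,\qquad|\mu_N(Q)-\nu_N(Q)|\leq C\big(\sqrt{\nu_N(Q)t/N}+t/N\big).
\end{equation}
We write $q_N=pe^{f_N}$ in what follows.

\section{Retraining with a fixed radius}\label{sec: fixed}

In this Section $\delta$ is fixed and the level sets of $\rho$ have measure zero. For $q=q^*(\mu,\delta)$ write $\pi[\mu]:=\rho q/q(\rho)$, and call $\mu$ an \emph{equilibrium} if $\pi[\mu]=\mu$.

\begin{lemma}\label{lem: frontier}
The following statements hold:
\begin{enumerate}
\item The maximizer $\bar q_v=pe^{\bar f_v}$ defining $\Z(v)$ is unique and depends continuously on $v$. It satisfies $|\nabla\bar f_v|=v$ almost everywhere.
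\item If $\bar\pi_v:=\rho\bar q_v/\Z(v)$ then $(\log\Z)'(v)=\W(\bar q_v,\bar\pi_v)$ for all $v\geq0$.
\item The equilibria are the measures $\bar\pi_v$ with $v\in\Sigma_\delta$, and $q^*(\bar\pi_v,\delta)=\bar q_v$ for such $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(1)$ Let $A(g):=\log p(\rho e^g)-\log p(e^g)$. If $q=pe^f$ attains $\Z(v)$, then $f$ maximizes $A$ on the convex set $\{\Lip g\leq v\}$. The derivative of $A$ at $f$ is $\psi\mapsto\pi(\psi)-q(\psi)$, where $\pi=\rho q/\Z(v)$. Hence
\begin{equation}\label{eq: potential}
\pi(f)-q(f)=v\,\W(q,\pi).
\end{equation}
An optimal coupling of $(q-\pi)_+$ and $(\pi-q)_+$ is therefore concentrated on pairs with $f(y)-f(x)=v|x-y|$. Its marginals have positive densities exactly on the disjoint sets $\{\rho<\Z(v)\}$ and $\{\rho>\Z(v)\}$, which cover almost all of $K$. So almost every point is an endpoint of a nondegenerate segment along which $f$ has slope $v$, and $|\nabla f|=v$ almost everywhere.

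The average of two maximizers is a maximizer. By~\eqref{eq: mix} and the strict convexity of the Euclidean ball, the two functions $f$ have the same gradient almost everywhere, so they coincide. Finally $\log\Z(v)=\max_\psi A(v\psi)$, where $\psi$ runs over the compact set of $1$-Lipschitz functions vanishing at a fixed point. Thus $\Z$ is continuous, and so is $\bar f_v$ by compactness and uniqueness.

$(2)$ By Danskin's Theorem, the right and left derivatives of this last maximum are the largest and smallest values of $\partial_vA(v\psi)$ over the maximizing $\psi$. For $v>0$ the maximizer is unique and~\eqref{eq: potential} gives the claim. For $v=0$ every $\psi$ is a maximizer and the claim is the Kantorovich--Rubinstein formula.

$(3)$ Let $\mu$ be an equilibrium, with $q$ and $v$ as in Lemma~\ref{lem: dual}. For $q'\in\F_v$, part $(4)$ of that Lemma gives $q'(\rho)/q(\rho)=\mu(q'/q)\leq1$. Hence $q=\bar q_v$ and $\mu=\bar\pi_v$. Moreover $(\log\Z)'(v)=\W(q,\mu)\leq\delta$, with equality if $v>0$, so $v\in\Sigma_\delta$. Conversely, if $v\in\Sigma_\delta$, then~\eqref{eq: potential} and parts $(1)$ and $(2)$ show that $\bar q_v$ satisfies~\eqref{eq: kkt} for $\mu=\bar\pi_v$.
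\end{proof}

We can now prove our first Theorem. The Lyapunov function below is a variant of the free energy of the EM algorithm~\cite{NH}, and part $(3)$ follows the usual attainability argument of stochastic approximation~\cite{Benaim}.

\begin{proof}[Proof of Theorem~\ref{thm: fixed}]
$(1)$ By Lemma~\ref{lem: dual} and~\eqref{eq: sup}, both $v_N$ and $\|f_N\|_\infty$ are at most $C$. Define
\[E_N:=I(\mu_N)-H(\nu_N,\rho p),\qquad e_N:=\mu_N(f_N)-\nu_N(f_N),\]
so that $|e_N|\leq C\W(\mu_N,\nu_N)$. For any density $\nu$ we have $H(\nu,\rho p)=H(\nu,\pi_N)+\nu(f_N)-\log Z_N$. Therefore
\begin{equation}\label{eq: E}
E_N=\log Z_N-\delta v_N-H(\nu_N,\pi_N)+e_N\leq\Phi_\delta(v_N)+e_N.
\end{equation}
Using $f_N$ as a competitor in the formula for $I(\mu_{N+1})$, and then the convexity of $H$, we get
\begin{align*}
(N+1)\big(I(\mu_{N+1})-I(\mu_N)\big)&\geq f_N(X_{N+1})-\mu_N(f_N),\\
(N+1)\big(H(\nu_{N+1},\rho p)-H(\nu_N,\rho p)\big)&\leq\pi_N(f_N)-\nu_N(f_N)-H(\nu_N,\pi_N).
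\end{align*}
Subtracting,
\begin{equation}\label{eq: lyap}
E_{N+1}-E_N\geq\frac{H(\nu_N,\pi_N)}{N+1}-\frac{e_N}{N+1}+\frac{f_N(X_{N+1})-\pi_N(f_N)}{N+1}.
\end{equation}
The last terms are the increments of a martingale bounded in $L^2$. The middle terms are summable by~\eqref{eq: noise}, and $E_N$ is bounded above. Hence $\sum_NH(\nu_N,\pi_N)/N<\infty$ almost surely.

Let $G(\mu):=\W(\mu,\pi[\mu])$. Pinsker's inequality and~\eqref{eq: noise} give $\sum_NG(\mu_N)^2/N<\infty$. The function $G$ is uniformly continuous, and $\W(\mu_M,\mu_N)\leq D(M-N)/N$ for $M\geq N$. So for each $\eta>0$ there is an $s>0$ such that $G(\mu_N)\geq2\eta$ implies $G(\mu_M)\geq\eta$ for $N\leq M\leq(1+s)N$. By summability this happens only finitely often, and so $G(\mu_N)\to0$.

Every limit point of $\mu_N$ is thus an equilibrium. By Lemma~\ref{lem: frontier} and continuity, $f_N-\bar f_{v_N}\to0$ uniformly and the limit points of $v_N$ lie in $\Sigma_\delta$. They form an interval because $v_{N+1}-v_N\to0$, by the uniform continuity of $v$ in $\mu$.

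$(2)$ If this interval is not a point then $(\log\Z)'=\delta$ on it. Such intervals are disjoint for distinct $\delta$, so they exist for only countably many $\delta$.

$(3)$ Every $\pi_N$ is a strictly positive density. Hence, for any $s>0$ and all large $M$, the event $\W(\mu_M,\bar\pi_{v_0})\leq s$ has positive probability. On this event restart the process at time $M$, taking $\nu_M:=\bar\pi_{v_0}$. By Lemma~\ref{lem: frontier} part $(3)$ and continuity, $v_M\to v_0$ and $E_M\to\Phi_\delta(v_0)$ as $s\to0$.

By Lemma~\ref{lem: noise} and Doob's inequality, the following holds with probability tending to $1$ as $M\to\infty$: for all $N\geq M$ we have $\W(\mu_N,\nu_N)\leq sM/N+\varepsilon_N$, and the martingale in~\eqref{eq: lyap}, started at time $M$, is at most $M^{-1/4}$ in absolute value. For small $s$ and large $M$, \eqref{eq: E} and~\eqref{eq: lyap} then give $\Phi_\delta(v_N)\geq\Phi_\delta(v_0)-\eta/2$ for all $N\geq M$. We may also assume that $\Phi_\delta$ oscillates by less than $\eta/2$ between consecutive terms of $v_0,v_M,v_{M+1},\dots$. This sequence then stays in the required component. If $v_0$ is a local maximizer isolated in $\Sigma_\delta$, it is a strict one, and for small $\eta$ the component meets $\Sigma_\delta$ only at $v_0$.
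\end{proof}

\section{Retraining with shrinking radii}\label{sec: shrinking}

Until Section~\ref{sec: trap} we assume the hypotheses of Theorem~\ref{thm: main}, so that $\varepsilon_N/\delta_N\leq t^{-2}$ for large $N$. We fix a sample path on which~\eqref{eq: noise} holds for large $N$. All arguments are then deterministic, and the terms $O(\cdot)$ and $o(\cdot)$ may depend on the path.

\subsection{Comparing the allocation with the drift}

The slope of $\log(\nu_N/p)$ controls $v_N$, which in turn controls the slope at the next step. Where there are few records the noise dominates, so we add a floor $b_N$ to the density. Let $\sigma:=\Lip(\log\rho)$.

\begin{lemma}\label{lem: slope}
For all large $N$ the following holds. Let $0<Nb_N\leq(N+1)b_{N+1}$, let $g_k:=\log(\nu_k/p+b_k)$ for $k=N,N+1$ and let $\ell\geq\Lip g_N$. Then:
\begin{enumerate}
\item $v_N\leq\ell+4\ell/t^2+2b_N/\delta_N$.
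\item Almost everywhere
\[|\nabla g_{N+1}|\leq\ell+\frac{e^{f_N-g_N}}{NZ_N}\big(|\nabla\rho|+\rho\,(v_N-\ell)\big)_+.\]
In particular $\Lip g_{N+1}\leq\ell$ if $v_N\leq\ell-\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(1)$ We drop the index $N$. The function $\tilde f:=\log(e^f+b)$ is $v$-Lipschitz and satisfies $f\leq\tilde f\leq f+be^{-f}$. By~\eqref{eq: kkt}, $\mu(\tilde f)-q(\tilde f)\geq v\delta-b$. Since $g-\tilde f$ has the sign of $\nu-q$ at every point,
\[\ell(\delta+\varepsilon)\geq\nu(g)-q(g)\geq\nu(\tilde f)-q(\tilde f)\geq v(\delta-\varepsilon)-b.\]
The claim follows from $\varepsilon/\delta\leq t^{-2}\leq1/2$.

$(2)$ The function $(N+1)e^{g_{N+1}}$ is the sum of $Ne^{g_N}$, of $\rho e^{f_N}/Z_N$ and of a nonnegative constant. The constant can only decrease the norm of the logarithmic gradient. By~\eqref{eq: mix},
\[|\nabla g_{N+1}|\leq(1-\theta)\ell+\theta\big(v_N+|\nabla\rho|/\rho\big),\qquad0\leq\theta\leq\frac{\rho e^{f_N-g_N}}{NZ_N}.\qedhere\]
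\end{proof}

To use part $(2)$ we need a pointwise upper bound for $f_N$. It comes from the following comparison principle, which we prove by a level set iteration in the style of De Giorgi and Stampacchia.

\begin{lemma}\label{lem: comparison}
Fix $\eta\in(0,1]$. For all large $N$ the following holds. Suppose that $\max(1,v_N)\leq\ell\leq N^{1/n}$ and that $g$ is an $\ell$-Lipschitz function with
\[pe^g\geq\nu_N,\qquad Ne^g\geq\ell^nt^{3(n+1)/2},\qquad|\nabla g|\leq v_N\ \text{ a.e. on }\{f_N>g+\eta\}.\]
Then $f_N\leq g+4\eta$ on $K$.
\end{lemma}

\begin{proof}
Let $w:=f_N-g$, which is $2\ell$-Lipschitz, and let $m(s):=\int_{\{w>s\}}pe^g\,dx$. Note that $m(s)\leq1$ for $s\geq0$.

Let $(X,Y)$ be an optimal coupling of $q_N$ and $\mu_N$. By Lemma~\ref{lem: dual} part $(3)$, $f_N$ increases at rate $v_N$ along the segment from $X$ to $Y$. On the relatively open set $\{w>\eta\}$ the function $g$ is locally $v_N$-Lipschitz, so $w$ cannot decrease along the segment while it exceeds $\eta$. Thus $w(X)>\eta$ implies $w(Y)\geq w(X)$, and
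\[q_N\{w>s\}\leq\mu_N\{w>s\}\quad\text{for }s\geq\eta.\]

Choose $\mathcal P_j$ with cells of diameter at most $h:=1/(\ell t^{3/2})$ and volume at least $ch^n$. Each cell satisfies $\int_Qpe^g\,dx\geq\max(\nu_N(Q),ct^{3/2}/N)$. By~\eqref{eq: noise}, $\mu_N(Q)\leq e^\eta\int_Qpe^g\,dx$ for large $N$. Summing over the cells which meet $\{w>s\}$ we find, for $s\geq2\eta$,
\[e^{2\eta}m(s)\leq q_N\{w>s\}\leq\mu_N\{w>s\}\leq e^\eta m(s-2t^{-3/2}).\]
Iterating gives $m(3\eta)\leq\exp(-\eta\lfloor\eta t^{3/2}/2\rfloor)=o(1/N)$.

If $w(x)>4\eta$ at some point, then $w>3\eta$ within distance $\eta/(2\ell)$ of $x$. Since $e^g\geq\ell^n/N$, this gives $m(3\eta)\geq c\eta^n/N$. This is a contradiction once $N$ exceeds a threshold which does not depend on $g$ or $\ell$.
\end{proof}

\subsection{Escaping from the initial records}

Lemma~\ref{lem: dual} only bounds $v_N$ by a power of $N$. The key step is to improve this to a logarithm.

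\begin{lemma}\label{lem: log}
We have $v_N=O(t)$ and $\Lip(\log(\nu_N/p))=O(t)$.
\end{lemma}

\begin{proof}
By~\eqref{eq: mix}, $\Lip(\log(\nu_N/p))\leq\sigma+\max_{k<N}v_k$, so it suffices to prove the first claim. Let $d_N:=N^{-1/n}t^4$, which is eventually decreasing. Lemma~\ref{lem: dual} part $(2)$ gives a constant $C_1$ with $\sigma+\max_{k<N}v_k\leq C_1t/d_N$ for large $N$. Fix a large $M$ and, for $N\geq M$, put
\[\Lambda:=C_1/d_M,\qquad V_N:=\Lambda\log N,\qquad b_N:=V_N\varepsilon_N,\qquad g_N:=\log(\nu_N/p+b_N).\]
Then $Nb_N$ is increasing and $1\leq V_N\leq C_1N^{1/n}t^{-3}$. Since $3n-1>3(n+1)/2$ for $n\geq2$, if $M$ is large then
\begin{equation}\label{eq: floor}
Nb_N\geq cV_N^nt^{3n-1}\geq(2V_N)^nt^{3(n+1)/2}\quad\text{for all }N\geq M.
\end{equation}

We show by induction that $\Lip g_N\leq V_N$. This holds for $N=M$ by the choice of $\Lambda$. If it holds for $N$, then Lemma~\ref{lem: slope} part $(1)$ gives
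\begin{equation}\label{eq: vV}
v_N\leq V_N(1+6/t^2).
\end{equation}
If $v_N\leq V_N-\sigma$, the inductive step follows from part $(2)$ of the same Lemma. Otherwise let $\tau:=\min(1,v_N/V_N)$ and $g:=\tau g_N+(1-\tau)\max g_N$. This function is $v_N$-Lipschitz and $g_N\leq g\leq g_N+\sigma D$. By~\eqref{eq: floor} we may apply Lemma~\ref{lem: comparison} with $\ell=2V_N$ and $\eta=1$, obtaining $f_N-g_N\leq\sigma D+4$. Now Lemma~\ref{lem: slope} part $(2)$ and~\eqref{eq: vV} give
\[\Lip g_{N+1}\leq V_N+\frac CN\Big(1+\frac\Lambda t\Big)\leq V_N+\frac\Lambda{2N}\leq V_{N+1}.\]
The middle inequality holds for large $M$ because $C$ does not depend on $M$. This completes the induction, and~\eqref{eq: vV} proves the Lemma.
\end{proof}

We now pass to logarithmic profiles. Define
\[u_N:=\log(N\nu_N/p),\qquad F_N:=\log(Nq_N/p),\qquad S_N:=\sum_{k=N_0}^{N-1}\frac1{kZ_k}.\]
Enlarging $\Lambda$, we may assume that $u_N$ and $F_N$ are $\Lambda t$-Lipschitz for large $N$. By~\eqref{eq: sup} both are at most $t+O(\log t)$. We also have $u_N\geq0$, $t-O(1)\leq S_N=O(t)$ and
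\begin{equation}\label{eq: step}
u_{N+1}-u_N=\log\Big(1+\frac{\rho\, e^{F_N-u_N}}{NZ_N}\Big).
\end{equation}

\begin{lemma}\label{lem: spread}
We have $S_N=t+o(t)$ and $\min(u_N,F_N)\geq t\rho-o(t)$ uniformly on $K$.
\end{lemma}

\begin{proof}
Use cells of diameter at most $t^{-2}$ and volume at least $ct^{-2n}$. On each of them $u_N$ and $f_N$ oscillate by $o(1)$. By~\eqref{eq: noise}, $\mu_N(Q)=(1+o(1))\nu_N(Q)$ uniformly over the cells containing a point where $u_N\geq\rho_0t/4$.

Fix a Lipschitz $\chi\geq0$ with $p(\chi)=1$, and let $\rho_\chi$ be the minimum of $\rho$ on its support. Suppose that $u_N\geq\rho_0t/4$ on this support. Comparing cell by cell and using Lemma~\ref{lem: dual} part $(4)$,
\[p(\chi e^{u_N-F_N})=\nu_N(\chi e^{-f_N})\leq(1+o(1))\,\mu_N\big((\chi+t^{-2}\Lip\chi)e^{-f_N}\big)\leq1+o(1).\]
Here we used that $\sup_v\min(1/v,\delta e^{vD})\to0$ as $\delta\to0$. For $s>0$ the function $y\mapsto\log(1+s/y)$ is convex and decreasing. Hence~\eqref{eq: step} and Jensen's inequality for the density $\chi p$ give
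\begin{equation}\label{eq: growth}
p(\chi u_{N+1})-p(\chi u_N)\geq\frac{\rho_\chi-o(1)}{NZ_N}.
\end{equation}

Cover $K$ by finitely many relatively open balls $B_i$ of radius $\rho_0/(32\Lambda)$, and choose $\chi_i$ as above supported in $B_i$. On the union of two intersecting balls $u_N$ oscillates by at most $\rho_0t/8$. Call $B_i$ \emph{active} at time $N$ if $p(\chi_iu_N)\geq\rho_0t/2$. At every large time some ball is active, because $\max u_N\geq t$.

If $B_i$ is active and $N$ is large, then~\eqref{eq: growth} applies and $p(\chi_iu_N)$ increases by at least $3\rho_0/(4N)$. So $B_i$ remains active forever, and eventually $p(\chi_iu_N)\geq5\rho_0t/8$. At that point every ball meeting $B_i$ is active. Since $K$ is connected all balls eventually become active, and thus $u_N\geq\rho_0t/4$ on $K$ for large $N$.

Now~\eqref{eq: growth} holds for every fixed $\chi$, and summing it gives $p(\chi u_N)\geq\rho_\chi S_N-o(t)$. Since the functions $u_N/t$ are $\Lambda$-Lipschitz, taking $\chi$ with small support yields $u_N\geq\rho S_N-o(t)$ uniformly. At a maximizer of $\rho$ this gives $S_N\leq t+o(t)$, which proves the claims about $S_N$ and $u_N$.

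Finally, Lemma~\ref{lem: dual} part $(4)$ gives $\mu_N(e^{-f_N})\leq1$. If $x$ lies in the cell $Q$, then $e^{f_N(x)}\geq c\mu_N(Q)\geq ct^{-2n}e^{u_N(x)}/N$. Hence $F_N\geq u_N-o(t)$.
\end{proof}

\subsection{Identifying the exponents}

We are now ready to prove our main result. We first bound $v_N$ from below. This gives the upper bound for the profile, which in turn gives the upper bound for $v_N$.

\begin{proof}[Proof of Theorem~\ref{thm: main}]
$(1)$ This follows from $S_N=t+o(t)$ and $0\leq1-Z_k\leq1/Z_k-1$.

$(2)$ \emph{Step 1: the lower bound for $v_N$.} For $x\in K$ let $\psi(y):=(t^{-2}-|x-y|)_+$. Then $|q_N(\psi)-\nu_N(\psi)|\leq2\delta_N$ and $p(\psi)\geq ct^{-2n-2}$, while $F_N$ and $u_N$ oscillate by $o(1)$ on the support of $\psi$. Hence
\[\big|(1+o(1))e^{F_N(x)}-(1+o(1))e^{u_N(x)}\big|\leq N^{1-a+o(1)}.\]
So for every $\eta>0$,
\begin{equation}\label{eq: bulk}
F_N-u_N\to0\quad\text{uniformly on }\{\max(F_N,u_N)\geq(1-a+\eta)t\}.
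\end{equation}
Fix $\eta$ and a time $N_1$ from which $e^{F_N-u_N}\leq1+\eta$ on this set. Given $x$ and $N$, let $M$ be the last time in $[N_1,N]$ with $u_M(x)<(1-a+\eta)\log M$, or $N_1$ if there is none. The single increment $u_{M+1}-u_M$ is $O(\log t)$, because $u_M\geq0$ and $e^{f_M}=O(t^n)$. Applying~\eqref{eq: step} to the later increments,
\[u_N(x)\leq(1-a+\eta)\log M+(1+\eta)\rho(x)(S_N-S_M)+o(t).\]
By Lemma~\ref{lem: spread}, $S_N-S_M=t-\log M+o(t)$ uniformly in $M\leq N$. Since $\eta$ is arbitrary, $u_N\leq t\max(\rho,1-a)+o(t)$. By~\eqref{eq: bulk} the same bound holds for $F_N$. Together with Lemma~\ref{lem: spread} this shows that
\[\max(F_N/t,1-a)\to\max(\rho,1-a)\quad\text{uniformly.}\]
The left-hand side is $(v_N/t)$-Lipschitz, so $\liminf v_N/t\geq L(a)$.

\emph{Step 2: the upper bound for $q_N$.} Fix $0<L<L(a)$ and $\eta\in(0,1]$, and let $m_N:=\max_K(u_N-S_N\beta_L)_+$. For large $N$ the function $g:=S_N\beta_L+m_N-t$ is $v_N$-Lipschitz by Step 1. It satisfies $pe^g\geq\nu_N$ and $Ne^g\geq e^{\rho_0S_N}=N^{\rho_0+o(1)}$. Lemma~\ref{lem: comparison} with $\ell=\Lambda t$ gives
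\[F_N\leq S_N\beta_L+m_N+4\eta.\]
Therefore $e^{u_{N+1}}\leq e^{S_N\beta_L+m_N}\big(1+\rho e^{4\eta}/(NZ_N)\big)$. Since $\rho\leq\beta_L\leq1$, we obtain $m_{N+1}\leq m_N+(e^{4\eta}-1)/(NZ_N)$. As $\eta$ is arbitrary, $m_N=o(t)$. Letting $L\uparrow L(a)$ we conclude that
\begin{equation}\label{eq: upper}
F_N\leq t\beta_{L(a)}+o(t)\quad\text{uniformly.}
\end{equation}

\emph{Step 3: the upper bound for $v_N$.} Fix $\eta\in(0,1/4)$. The constants in this step do not depend on $\eta$. Let
\[b_N:=N^{-a-\eta},\qquad g_N:=\log(\nu_N/p+b_N),\qquad\ell_N:=\Lip g_N\leq\Lambda t.\]
Lemma~\ref{lem: slope} part $(1)$ gives $v_N\leq\ell_N+o(1)$, so $\ell_N\geq L(a)t/2$ for large $N$. We claim that
\begin{equation}\label{eq: ell}
\ell_{N+1}-\ell_N\leq\frac{e^{C\eta}L(a+C\eta)+o(1)}{NZ_N}.
\end{equation}
By Lemma~\ref{lem: slope} part $(2)$ we may assume that $v_N>\ell_N-\sigma$, and it suffices to bound $e^{f_N-g_N}(|\nabla\rho|+o(1))$ almost everywhere by the numerator in~\eqref{eq: ell}.

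Let $s:=(\eta-a)t$, $\tau:=\min(1,v_N/\ell_N)$ and $g:=g_N+(1-\tau)(s-g_N)_+$. Since $s-g_N\leq2\eta t$ and $1-\tau\leq\sigma/\ell_N$, we have $g_N\leq g\leq g_N+C\eta$. At a point where $f_N>g_N\geq s$, \eqref{eq: bulk} gives $f_N\leq g_N+o(1)$. So for large $N$ the set $\{f_N>g+\eta\}$ is contained in $\{g_N<s\}$, where $|\nabla g|\leq\tau\ell_N\leq v_N$. Moreover $Ne^g\geq N^{1/4}$. Lemma~\ref{lem: comparison} with $\ell=\Lambda t$ now gives $f_N-g_N\leq C\eta$ on $K$.

Where $\beta_{L(a)}\leq1-a-2\eta$, the bound~\eqref{eq: upper} gives the stronger estimate $e^{f_N-g_N}\leq N^{-\eta+o(1)}$. It remains to show that $|\nabla\rho|\leq L(a+C\eta)$ almost everywhere on the rest of $K$. This follows from the implication
\[\beta_{L(a)}(x)>1-a-2\eta\ \Longrightarrow\ \rho(x)>1-a-C\eta.\]
To prove it, assume that $\rho(x)<1-a$ and let $y$ attain the maximum defining $\beta_{L(a)}(x)$. If $\rho(y)>1-a$, take a point $y'$ of the segment $[x,y]$ with $\rho(y')=1-a$. Then $\rho(y)-\rho(y')\leq L(a)|y-y'|$, so $y'$ also attains the maximum. We may therefore assume that $\rho(y)\leq1-a$. It follows that $|x-y|<2\eta/L(a)$ and $\rho(y)>1-a-2\eta$. Since $\rho$ is Lipschitz, the implication and~\eqref{eq: ell} follow.

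Summing~\eqref{eq: ell} and letting $\eta\to0$ gives $\limsup v_N/t\leq L(a+)$.

\emph{Step 4: the lower bound for $q_N$.} By Lemma~\ref{lem: spread} and Step 3, uniformly in $x$ and $y$,
\[F_N(x)\geq F_N(y)-v_N|x-y|\geq t\big(\rho(y)-L(a+)|x-y|\big)-o(t).\]
Maximizing over $y$ finishes the proof.
\end{proof}

\subsection{Trapping below the critical radius}\label{sec: trap}

For smaller radii we use the weighted Voronoi regions of~\cite{VV}. Each has the same mass as its center, so the records spread no faster than a branching random walk with steps of size $1/v_N$.

\begin{proof}[Proof of Theorem~\ref{thm: trap}]
By~\eqref{eq: sup}, the $s$-neighborhood of the $N$ records has $q_N$-mass at most $CN(1+v_N)^ns^n$. This is at most $1/2$ for $s=cN^{-1/n}/(1+v_N)$, and therefore $\delta_N\geq\W(q_N,\mu_N)\geq s/2$. Hence there is a constant $c_0$ such that $v_N\geq2\lambda_N$, where $\lambda_N:=c_0(\log N)^2$, for all large $N$ and all configurations of records.

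For each atom $y$ of $\mu_N$ let $R_y:=\{x\in K:f_N(x)=f_N(y)-v_N|x-y|\}$. Since $f_N$ is $v_N$-Lipschitz, $R_y$ is star-shaped about $y$. Two such regions meet in a level set of $|x-y|-|x-y'|$, which has measure zero because $n\geq2$. Lemma~\ref{lem: dual} part $(3)$ then gives $q_N(R_y)=\mu_N\{y\}$. The homothety of ratio $1/2$ about $y$ maps $R_y$ into itself, so
\[\int_{R_y}e^{-v_N|x-y|/2}dx\leq2^n\int_{R_y}e^{-v_N|x-y|}dx.\]
Hence $\int_{R_y}e^{\lambda_N|x-y|}q_N\,dx\leq C\mu_N\{y\}$. Let $d(x)$ be the distance from $x$ to $\{X_1,\dots,X_M\}$. Since $d$ is $1$-Lipschitz and $\pi_N\leq q_N/\rho_0$, summing over $y$ gives a constant $C_2$ with
\[\pi_N(e^{\lambda_Nd})\leq C_2\,\mu_N(e^{\lambda_Nd}).\]

Put $r_M:=2\log M/\lambda_M$ and $r_{N+1}:=r_N+C_2/(N\lambda_N)$, so that $\sup_Nr_N\leq C/\log M$. For $N\geq M$ define
\[Y_N:=\sum_{i\leq N}e^{\lambda_N(d(X_i)-r_N)},\qquad Y_N':=\sum_{i\leq N+1}e^{\lambda_N(d(X_i)-r_{N+1})}.\]
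Given $X_1,\dots,X_N$, the expectation of $Y_N'$ is at most $e^{-C_2/N}(1+C_2/N)Y_N\leq Y_N$. If $Y'_N<1$ then all its exponents are negative, and $Y_{N+1}\leq Y'_N$ because $\lambda_N$ is increasing. It follows that $\min(Y_N,1)$ is a nonnegative supermartingale. Its initial value is $1/M$, so with probability at least $1-1/M$ it never reaches $1$. On this event $d(X_N)<r_N$ for all $N\geq M$, which is the first claim.

For the second, take $M$ large with $C/\log M\leq r/2$. With positive probability the first $M$ records lie within $r/2$ of the initial ones, and the first claim applies.
\end{proof}

\section{Examples and applications.}\label{sec: examples}

\subsection{Two examples}

\begin{example}\label{ex: bistable}
Let $x_0\in K$ and $\rho(x)=\frac12(1+e^{-|x-x_0|/r})$, a single hot spot of small radius $r$. The constants in this example depend only on $K$ and $p$. By Lemma~\ref{lem: frontier}, $(\log\Z)'(0)=\W(p,\bar\pi_0)\leq Cr^n$. The density proportional to $pe^{-|x-x_0|/r}$ shows that $\log\Z(1/r)\geq\log\frac12+3c$. Since $n\geq2$, for small $r$ we can fix $\delta$ with $Cr^n<\delta<cr$.

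Then $\Phi_\delta'(0)<0$. By Theorem~\ref{thm: fixed} part $(3)$, with positive probability $q_N\to p$. In that case $\mu_N\to\bar\pi_0$, and so $q_N=p$ for all large $N$.

On the other hand $\max\Phi_\delta\geq\log\frac12+2c$. Applying the same result to a global maximizer, with positive probability $\liminf\log Z_N\geq\log\frac12+c$. On this event a share of the patrols bounded below independently of $r$ eventually stays within distance $O(r)$ of $x_0$. The same crime rate, radius and initial records can thus lead either to ignoring the hot spot or to policing it intensely forever.
\end{example}

\begin{example}
Let $K$ be the disc $|x|\leq9/10$ in $\RR^2$, let $\rho(x)=1-|x|^2$ and let $\delta_N=N^{-a}$. If $0<a<1/2$ then $L(a)=L(a+)=2\sqrt a$, and Theorem~\ref{thm: main} gives
\[-\frac{\log q_N(x)}{\log N}\longrightarrow\begin{cases}|x|^2&\text{if }|x|\leq\sqrt a,\\2\sqrt a\,|x|-a&\text{if }|x|\geq\sqrt a.\end{cases}\]
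The exponent differs from $1-\rho$ exactly where the allocation is polynomially smaller than $\delta_N$. If instead $a>1/2$ and the origin is not an initial record, then with positive probability some neighborhood of the origin never receives a record.
\end{example}

\subsection{Choosing the slope instead of the radius}

Example~\ref{ex: bistable} shows that a committee which fixes $\delta$ does not thereby determine the long-run outcome. It can do so by selecting a point of the same curve $\delta\mapsto q^*(\mu_N,\delta)$ according to its slope.

\begin{corollary}
Assume that the level sets of $\rho$ have measure zero and fix $v>0$. At every step there is a radius $\delta_N$, depending on the records, for which $v_N=v$. With this choice $q_N\to\bar q_v$ uniformly almost surely, for any initial records.
\end{corollary}

\begin{proof}
The functional $\mu(g)-\log p(e^g)$ is strictly concave modulo constants. It therefore has a unique maximizer $f$ with $q=pe^f\in\F_v$, which depends continuously on $\mu$. Optimality gives $\mu(f)-q(f)=v\W(q,\mu)$. For $\mu=\mu_N$ the number $\delta_N:=\W(q,\mu_N)$ is positive, so $\Lip f=v$, and $q=q^*(\mu_N,\delta_N)$ by~\eqref{eq: kkt}. Conversely, by Lemma~\ref{lem: dual} part $(1)$, any radius with $v_N=v$ yields this maximizer.

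Repeat the proof of Theorem~\ref{thm: fixed} part $(1)$ with $I(\mu):=\max\{\mu(g):pe^g\in\F_v\}$, omitting the term $\delta v_N$. Lemma~\ref{lem: noise} still applies, since its proof does not involve the radii. We find that every limit point $\mu$ of $\mu_N$ satisfies $\mu=\rho q/q(\rho)$. Since $q$ maximizes $\mu(\log q)$ on the convex set $\F_v$, we have $q'(\rho)/q(\rho)=\mu(q'/q)\leq1$ for all $q'\in\F_v$. Hence $q=\bar q_v$.
\end{proof}

The limit is optimal for detection under the fairness constraint, but it should not be read as an estimate of the distribution of crime. By Lemma~\ref{lem: frontier}, $\log(\bar q_v/p)$ has slope exactly $v$ almost everywhere, however small the variations of $\rho$ may be.

\end{document}
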